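# Counting the active inequalities in confidence sets built from CDF bands

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverting a confidence band for the CDF through a parametric quantile function gives a finite-sample confidence set described by up to $2n$ inequalities. We ask how many of them matter. For the Dvoretzky–Kiefer–Wolfowitz (DKW) and Dümbgen–Wellner (DW) bands, and for smooth identifiable families satisfying a tail condition, the number of active inequalities stays bounded in probability. It converges in distribution to the number of facets of a random polytope, which is the limit of the rescaled confidence set. We then count these facets. With the DKW band at level $1-\alpha$ and polynomial quantile functions of degree $m\to\infty$, their number is asymptotic to $c\,m^{4/3}\log^{1/3}(2/\alpha)$, where $c\approx11.17$, provided the true quantile function is a fixed polynomial with positive derivative on $[0,1]$. With the same band and a generalized Lambda distribution whose shape parameters are below one, it has order $\log^{1/3}(1/\alpha)$ as $\alpha\to0$. For the Tukey Lambda distribution with the DW band, the active order statistics are central when $\lambda<1/2$ and move to the tails when $\lambda>1/2$.

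## 1 Introduction

Many flexible models, including the Tukey Lambda distribution, the generalized Lambda distribution (Freimer et al., 1988) and polynomial quantile models (Sillitto, 1969), have an explicit quantile function but no explicit density. Chattopadhyay, Sarkar and Kuchibhotla (2025) obtain confidence sets for such models by keeping every parameter whose quantile function agrees with a distribution-free CDF band. Each order statistic contributes two inequalities. They ask which inequalities determine the result, and their plots point to the extreme order statistics. This leads to a second question: how many inequalities are needed?

Inverting a goodness-of-fit test for a parameter goes back at least to Easterling (1976). Littell and Rao (1978) and Salvia (1980) studied Kolmogorov–Smirnov regions for location and scale. The linearization used in minimum distance theory (Pollard, 1980) suggests a limit for such regions, namely a linear section of a tube around a Brownian bridge. That description involves a continuum of constraints, and convergence of sets does not control how many inequalities define them. We know of no earlier limit theorem for this number.

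The closest counting results concern concave majorants. The majorant of the empirical CDF has about $\log n$ vertices for uniform data (Sparre Andersen, 1954), and of order $n^{1/3}$ for a smooth strictly concave CDF (Groeneboom, 2011). Abramson and Evans (2014) showed that Brownian motion meets its Lipschitz minorant in a discrete set. We prove a version of the latter fact for order statistics, uniformly in $n$, and we use Groeneboom's vertex intensity to compute constants.

Under conditions (A1)–(A3) below, we show that the number of active inequalities does not grow with $n$. With probability tending to one, a nonempty confidence set is defined *exactly* by $O_P(1)$ inequalities, even for a nonlinear model. Its limit is a polytope with one facet for each active inequality. We then study how the number of facets grows with the confidence level and, for polynomial models, with the dimension. These counts concern the limiting polytope, so $n\to\infty$ is taken first.

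**Organization.** Section 2 sets up the problem and states the general results. Section 3 applies them to the Tukey Lambda, generalized Lambda and polynomial families. Section 4 concludes, and the Appendix contains the proofs.

## 2 Active inequalities

Let $X_1,\dots,X_n$ be i.i.d. with quantile function $Q_{\theta_0}$ from a family $\{Q_\theta:\theta\in\Theta\subset\mathbb R^d\}$. A band $(\ell_i,u_i)_{i\le n}$ of level $1-\alpha$ gives
$$\widehat{\mathrm{CI}}_{n,\alpha}=\{\theta\in\Theta:\ Q_\theta(\ell_i)\le X_{(i)}\le Q_\theta(u_i)\ \text{for all } i\}.$$
We label the left inequality $(i,+)$ and the right one $(i,-)$. A bound $\ell_i\le0$ or $u_i\ge1$ says nothing about the CDF, and its inequality is omitted.

An inequality is *active* if it holds with equality at some point of $\widehat{\mathrm{CI}}_{n,\alpha}$. Let $\mathcal A_n$ be the set of active inequalities and $N_n=|\mathcal A_n|$.

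### 2.1 CDF confidence bands

The DKW band (Massart, 1990) is $i/n\mp w/\sqrt n$, where
$$w\equiv\sqrt{\kappa/2},\qquad \kappa=\log(2/\alpha).$$

For the DW band, fix $\nu>3/4$ and put
$$L(t)=\log\log\frac{e}{4t(1-t)},\qquad \Gamma_\nu(t)=L(t)+\nu\log(1+L(t)^2).$$
Let $\Gamma_\nu(t,y)$ be the minimum of $\Gamma_\nu$ between $t$ and $y$, and let $K$ be the Bernoulli Kullback–Leibler divergence. Then
$$[\ell_i,u_i]=\{y:\ nK(i/n,y)-\Gamma_\nu(i/n,y)\le\kappa_n\},$$
where $\kappa_n$ is the $(1-\alpha)$-quantile of $T_{n,\nu}=\sup\{nK(\widehat F_n,F)-\Gamma_\nu(\widehat F_n,F)\}$ for continuous $F$. Dümbgen and Wellner (2023) show that, for every $\nu>3/4$,
$$T_{n,\nu}\xrightarrow{d}T_\nu=\sup_{0<t<1}\Big\{\frac{B(t)^2}{2t(1-t)}-\Gamma_\nu(t)\Big\}<\infty,$$
where $B$ is a Brownian bridge. The critical values $\kappa_n$ converge to the corresponding quantile $\kappa>0$ of $T_\nu$. For this band we set
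$$w(t)=\sqrt{2t(1-t)(\Gamma_\nu(t)+\kappa)}.$$

### 2.2 The limiting polytope

**Assumptions.** Write $q_\theta=\partial_tQ_\theta$, $h_\theta=\nabla_\theta Q_\theta/q_\theta$ and $h=h_{\theta_0}$.

- **(A1)** For some open neighborhood $\Theta_0\subset\Theta$ of $\theta_0$, the map $(\theta,t)\mapsto Q_\theta(t)$ is $C^3$ on $\Theta_0\times(0,1)$, and $q_\theta>0$ there.
- **(A2)** There are levels $p_1,\dots,p_r\in(0,1)$ such that the vectors $h(p_j)$ span $\mathbb R^d$, and $Q_{\theta_k}(p_j)\to Q_{\theta_0}(p_j)$ for all $j$ implies $\theta_k\to\theta_0$.
- **(A3)** One of the following holds.
  - (a) The band is DKW, and $\|h_\theta(t)\|\le C_0(t(1-t))^\beta$ on $\Theta_0\times(0,1)$ for some $\beta>0$.
  - (b) The band is DW, and this bound holds for some $\beta>1/2$.
  - (c) The band is DKW, and $Q_\theta$ extends so that (A1) holds on an open interval containing $[0,1]$.

**Construction of the limit.** For a sign $\sigma$ and $z\in\mathbb R^d$, define the slack
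$$D^\sigma(t,z)=w(t)+\sigma\big(B(t)-z^\top h(t)\big),$$
and let
$$\mathcal P=\{z:\ D^\pm(t,z)\ge0\text{ for all }t\in(0,1)\}.$$
Call $(t,\sigma)$ a *contact* if $D^\sigma(t,z)=0$ for some $z\in\mathcal P$. Let $\mathcal A$ be the set of contacts and $N=|\mathcal A|$. For an interval $I$, let $N(I)$ count the contacts with $t\in I$.

**Theorem 2.1.** *Assume (A1)–(A3) and fix $\alpha\in(0,1)$.*

1. *Almost surely, $\mathcal P$ is either empty or a simple $d$-dimensional polytope whose facets correspond bijectively to $\mathcal A$. In particular, $N<\infty$.*
2. *Jointly in distribution,*
$$\sqrt n\,(\widehat{\mathrm{CI}}_{n,\alpha}-\theta_0)\to\mathcal P,\qquad \{(i/n,\sigma):(i,\sigma)\in\mathcal A_n\}\to\mathcal A,\qquad N_n\to N.$$
*Sets converge in Hausdorff distance, with the empty set as an isolated point.*
3. *With probability tending to one, either $\widehat{\mathrm{CI}}_{n,\alpha}$ is empty or both of the following hold. Deleting any active inequality enlarges the set. The active inequalities, together with at most $2r$ inequalities with nonrandom indices, define the set exactly.*
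4. *If $I_n$ is a nonrandom collection of $o(n)$ inequalities, then $\mathbb P(\mathcal A_n\cap I_n\neq\emptyset)\to0$.*

The proof is in Appendix A.2.

**Remark 2.1.** By part 2 and the coverage of the band, $\mathbb P(\mathcal P\neq\emptyset)\ge1-\alpha$. Parts 3 and 4 say that few inequalities are needed, but they cannot be chosen before seeing the data. A fixed grid may approximate the confidence set well, yet with $o(n)$ points it typically misses every active inequality.

### 2.3 The number of facets at high confidence

Groeneboom (2011) showed that the vertices of the concave majorant of $W(t)-t^2$, for a two-sided Brownian motion $W$, occur at rate
$$k_1=8\,\mathbb E\big[(\operatorname{argmax}_t\{W(t)-t^2\})^2\big]\approx2.10848.$$

As $\alpha\to0$ we have $\kappa\to\infty$ and $w/\sqrt\kappa\to v$. Here $v\equiv1/\sqrt2$ for DKW, and $v(t)=\sqrt{2t(1-t)}$ for DW. Put $\mathcal K=\{\zeta:|\zeta^\top h|\le v\text{ on }(0,1)\}$ and
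$$\gamma(t)=\max\{(v-\zeta^\top h)''(t):\ \zeta\in\mathcal K,\ \zeta^\top h(t)=v(t)\},$$
with $\gamma(t)=0$ if there is no such $\zeta$. Thus $\gamma(t)$ is the largest curvature with which the model can touch the band at $t$.

Let $E$ be the set of levels $t$ at which $h(t)$ and $h'(t)$ are linearly independent and some $\zeta$ satisfies
$$\zeta^\top h(t)=v(t),\qquad (v-\zeta^\top h)''(t)>0,\qquad |\zeta^\top h(s)|<v(s)\ \text{ for all } s\ne t.$$

**Theorem 2.2.** *Assume (A1), (A2), and (A3)(a) or (b). Put $\rho=2^{1/3}k_1\gamma^{2/3}$. Then $\rho$ is integrable and $E$ is open. For every interval $I\subset(0,1)$ and every $\varepsilon>0$,*
$$\int_{I\cap E}\rho-\varepsilon\ \le\ \frac{N(I)}{\kappa^{1/3}}\ \le\ \int_I\rho+\varepsilon$$
*with probability tending to one as $\alpha\to0$. If the family has free location and scale parameters, then $\int_E\rho>0$, so $N$ has exact order $\kappa^{1/3}$.*

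The proof is in Appendix A.4.

**Remark 2.2.** The two integrals agree when $\gamma$ vanishes almost everywhere outside $E$. For example, take the normal location–scale family and the DKW band. A tangency at $t=\Phi(x)$ forces
$$\zeta^\top h(\Phi(y))=v\,\{1+x(y-x)\}\,\varphi(y)/\varphi(x).$$
For $x\neq0$, the only other critical point is $y=-1/x$, with value $-v\,x^2e^{(x^2-x^{-2})/2}$. Hence $\zeta\in\mathcal K$ exactly when $|x|\le1$, and $t\in E$ exactly when $|x|<1$. At these levels $\gamma=v(1+x^2)/\varphi(x)^2$. Therefore
$$\frac{N}{\log^{1/3}(2/\alpha)}\xrightarrow{P}k_1\int_{-1}^1(1+x^2)^{2/3}\varphi(x)^{-1/3}\,dx\approx7.36.$$

## 3 Application

### 3.1 Tukey Lambda Distribution

Here $Q(t,\lambda)=\int_{1-t}^ts^{\lambda-1}ds$ with $\lambda\in\mathbb R$. The band may be applied either to the data or to their absolute values, whose quantile function is $Q((1+t)/2,\lambda)$. The following result covers both versions.

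**Proposition 3.1.**

1. *Conditions (A1)–(A3) hold for the DKW band if $\lambda_0<1$, and for the DW band if $\lambda_0<1/2$. In these cases, with probability tending to one, the confidence set is empty or has exactly two active inequalities. Moreover,*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P\big(i/n\notin[\delta,1-\delta]\text{ for some }(i,\sigma)\in\mathcal A_n\big)=0.$$
2. *For the DW band and $\lambda_0>1/2$, we have for every $\delta>0$*
$$\mathbb P\big(i/n\in[\delta,1-\delta]\text{ for some }(i,\sigma)\in\mathcal A_n\big)\to0.$$

The proof is in Appendix A.3.

**Remark 3.1.** Chattopadhyay et al. (2025) observed the dominance of extreme order statistics with the DW band, $n=30$ and $\lambda_0\in\{-2,0,2\}$. In large samples the tails continue to dominate for $\lambda_0=2$. For $\lambda_0=-2$ and $\lambda_0=0$, the active ranks lie at distance of order $n$ from both ends.

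### 3.2 Generalized Lambda Distribution

Consider
$$Q_\theta(t)=\lambda_1+\frac1{\lambda_2}\Big[\frac{t^{\lambda_3}-1}{\lambda_3}-\frac{(1-t)^{\lambda_4}-1}{\lambda_4}\Big]$$
on the full parameter space $\mathbb R\times(0,\infty)\times\mathbb R^2$.

**Proposition 3.2.** *Suppose the true value of $\max(\lambda_3,\lambda_4)$ is below $1$ for the DKW band, or below $1/2$ for the DW band. Then Theorems 2.1 and 2.2 apply, and $N$ has exact order $\kappa^{1/3}$ as $\alpha\to0$.*

The proof is in Appendix A.3. In this range, a nonempty four-dimensional confidence region is determined by $O_P(1)$ order statistics. The same is then true of its exact projection onto the shape parameters, in any parameterization.

### 3.3 Polynomial quantile functions

To see the effect of dimension, let $\Theta$ consist of the polynomials of degree at most $m$ that are nondecreasing on $[0,1]$. Let the truth be a fixed polynomial $Q_0$ with $Q_0'>0$ on $[0,1]$, and use the DKW band. For $m\ge\deg Q_0$, conditions (A1) and (A3)(c) hold, and (A2) holds with any $m+1$ distinct levels. So $N_n\to N$ in distribution.

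**Theorem 3.3.** *In this setting, let $m\to\infty$, and let $\alpha\in(0,1)$ be fixed or depend on $m$ in any way. For every interval $I\subset(0,1)$,*
$$\frac{N(I)}{m^{4/3}\log^{1/3}(2/\alpha)}\xrightarrow{P}k_1\int_I\frac{dt}{(t(1-t))^{2/3}}.$$
*For $I=(0,1)$, the limit is approximately $11.17$.*

The proof is in Appendix A.4.

**Remark 3.2.** The limit does not depend on $Q_0$, and the contact levels are asymptotically $\mathrm{Beta}(1/3,1/3)$ distributed. The exponent $4/3$ has two sources. Bernstein's inequality allows a polynomial to touch the band with curvature of order $m^2$. Parabolas of curvature $c$ can touch a Brownian path at a number of points of order $c^{2/3}$.

## 4 Conclusion

Under (A1)–(A3), a nonempty confidence set obtained from the DKW or DW band is determined by $O_P(1)$ order statistics, and its limit is a polytope. In polynomial models with the DKW band, the number of facets grows slowly with the confidence level and superlinearly with the dimension.

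Several questions remain. We have not treated degrees that grow with $n$, or the large-dimension count for other linear families such as the metalog. The two bounds in Theorem 2.2 need not agree when touching the band at one level forces a contact at another, and we have not shown that they agree for the generalized Lambda distribution. The boundary case $\lambda_0=1/2$ for the DW band is also left open.

## A Appendix

Write $X_{(i)}=Q_{\theta_0}(U_{(i)})$ with uniform order statistics $U_{(i)}$. Set $B_n(i/n)=\sqrt n(U_{(i)}-i/n)$ and $B_n(0)=0$. After linear interpolation, $B_n$ converges weakly to $B$ in $C[0,1]$. We identify $\theta$ with $z=\sqrt n(\theta-\theta_0)$, and call $z$ *feasible* if it satisfies all the inequalities. The letter $C$ denotes constants that may change from line to line.

### A.1 Cone points

Let $f$ be defined on $[0,1]$ or on the grid $\{i/n\}$. For an integer $A\ge3$, let $Z_A(f)$ be the set of $t\in[1/A,1-1/A]$ in the domain of $f$ such that
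$$f(s)\ge f(t)-A|s-t|\quad\text{for all $s$ in the domain.}$$
These sets increase with $A$, and we call their elements *cone points*. For $B_n$ the domain is always the grid. If $f$ is bounded and the inequality holds only near an interior point $t$, then $t$ is a cone point for a larger $A$.

**Lemma A.1.** *For each $A$ and $\sigma$, we have $\mathbb P(i/n\in Z_A(\sigma B_n))\le C_A/n$. The probability that $Z_A(\sigma B_n)$ contains two points within distance $\eta$ is at most $C_A\sqrt\eta$.*

*Proof.* Write $U_{(i)}=S_i/S_{n+1}$, where $S_i$ is a sum of $i$ standard exponentials, and put $\tilde S_i=S_i-i$. Then
$$B_n(j/n)=\frac{\sqrt n}{S_{n+1}}\Big(\tilde S_j-\frac jn(S_{n+1}-n)\Big).$$
The event $|S_{n+1}-n|\le\sqrt n$ is independent of $B_n$, and its probability is bounded below. So it suffices to bound the probabilities on this event. There, $i/n\in Z_A(\sigma B_n)$ implies
$$\sigma(\tilde S_j-\tilde S_i)\ge-a|j-i|\quad(0\le j\le n),\qquad a=(2A+1)/\sqrt n.\tag{A.1}$$

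For either sign, let $\pi_k=\mathbb P(\pm\tilde S_j+aj\ge0\text{ for all }j\le k)$. The Sparre Andersen identity (Feller, 1971, XII.7) states that
$$\sum_{k\ge0}\pi_kx^k=\exp\sum_{j\ge1}\frac{x^j}j\,\mathbb P(\pm\tilde S_j+aj\ge0),\qquad 0<x<1.$$
By the Berry–Esseen theorem, the probability on the right is at most $\frac12+a\sqrt j+C/\sqrt j$. Take $x=e^{-1/k}$. Since $\pi_k$ is nonincreasing, we obtain $k\pi_k\le C\sqrt k\,e^{2a\sqrt k}$. Hence $\pi_k\le C_A(k+1)^{-1/2}$ for $k\le n$.

The increments on the two sides of $i$ are independent, and there are at least $n/A$ on each side. This proves the first bound.

Now suppose (A.1) holds at both $i$ and $i+k$, and put $l=\lfloor k/3\rfloor$. The increments before $i$ and those after $i+k$ each contribute a factor $C_An^{-1/2}$. The first $l$ and the last $l$ increments between the two points each contribute $C_Ak^{-1/2}$. We also need $|\tilde S_{i+k}-\tilde S_i|\le ak$. The sum of the remaining $k-2l$ increments has density at most $Ck^{-1/2}$, so this has conditional probability at most $Ca\sqrt k$.

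The product of these factors is $C_An^{-3/2}k^{-1/2}$. Summing over $i\le n$ and $k\le\eta n$ proves the second bound. ∎

**A coupling.** For the DW band, fix $\nu'\in(3/4,\nu)$. The following sequences are tight:

- $T_{n,\nu'}$, $1/(nU_{(1)})$ and $1/(n(1-U_{(n)}))$;
- for each $A$ and $\sigma$, the reciprocal of the smallest gap in $Z_A(\sigma B_n)$, by Lemma A.1.

By the theorems of Prokhorov and Skorokhod, every subsequence has a further subsequence that can be realized so that, almost surely, $B_n\to B$ uniformly and each of these countably many sequences is bounded. It suffices to prove our limit statements almost surely under such a coupling. In Appendices A.2 and A.3, constants and the meaning of "large $n$" may therefore depend on the sample path.

**Lemma A.2.** *Assume (A1). Almost surely:*

1. *each $Z_A(\sigma B)$ is finite;*
2. *for every $z\in\mathcal P$, the vectors $h(t)$ over the contacts $(t,\sigma)$ attained at $z$ are linearly independent;*
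3. *no contact is attained at $z=0$.*

*Proof.* A point $t\in Z_A(\sigma B)$ is the unique minimizer of $\sigma B(s)+2A|s-t|$. So a grid minimizer $t_n$ of $\sigma B_n(s)+2A|s-t|$ converges to $t$. By the triangle inequality, $t_n\in Z_{2A}(\sigma B_n)$. The gaps of these sets are bounded below, which proves part 1.

Since $w$ and $h$ are locally Lipschitz, every contact $(t,\sigma)$ gives a cone point $t$ of $\sigma B$. Since $w>0$, the contacts at a given $z$ have distinct levels.

Fix disjoint closed intervals $I_1,\dots,I_k\subset(0,1)$ with rational endpoints, and condition on the increments of $B$ within each of them. This determines the countably many cone points of $\pm B$ in their interiors. The vector $(B(\min I_j))_{j\le k}$ remains nondegenerate Gaussian.

Choose one such cone point $t_j$ in each $I_j$, and choose signs $\sigma_j$. If all the $(t_j,\sigma_j)$ are attained at one $z$, then
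$$\big(B(t_j)+\sigma_jw(t_j)\big)_{j\le k}\in\big\{(z^\top h(t_j))_{j\le k}:z\in\mathbb R^d\big\}.$$
If the $h(t_j)$ are dependent, the right side is a proper subspace of $\mathbb R^k$, so this event has conditional probability zero. A countable union proves part 2. Part 3 follows in the same way, with $k=1$ and the subspace $\{0\}$. ∎

### A.2 The limit theorem

We first localize the parameter and treat the central and extreme inequalities separately. Put $G_\theta=Q_{\theta_0}^{-1}\circ Q_\theta$, $b_i^+=\ell_i$ and $b_i^-=u_i$. Wherever $G_\theta(b_i^\sigma)$ is defined, inequality $(i,\sigma)$ reads
$$D_n^\sigma(i/n,z):=\sigma\sqrt n\,\big(U_{(i)}-G_\theta(b_i^\sigma)\big)\ge0.$$

**Lemma A.3.** *Assume (A1) and (A2).*

1. *There are $M<\infty$ and at most $2r$ inequalities with nonrandom indices, called anchors, that force $\|z\|<M$ for large $n$. Also, $\mathcal P\subset\{\|z\|<M\}$.*
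2. *For $t$ in a compact subinterval of $(0,1)$ and $\|z\|\le M$, we have $D_n^\sigma\to D^\sigma$ uniformly. The functions $D_n^\sigma(\cdot,z)-\sigma B_n$ have a common Lipschitz constant there for large $n$. Under (A3)(c), both statements hold on $[0,1]$.*

*Proof.* We begin with part 2, for arbitrary $M$. Write $b_i^\sigma=t-\sigma e/\sqrt n$ with $t=i/n$. For DKW, $e=w$. For DW, $e$ is the positive solution of
$$e^2\int_0^1\frac{x\,dx}{y_x(1-y_x)}-\min_{0\le x\le1}\Gamma_\nu(y_x)=\kappa_n,\qquad y_x=t-\sigma xe/\sqrt n.$$
The left side converges locally uniformly to $e^2/(2t(1-t))-\Gamma_\nu(t)$. It increases in $e$ at rate at least $4e$, and for bounded $e$ it is uniformly Lipschitz in $t$. Hence $e\to w(t)$ uniformly, and $e$ is uniformly Lipschitz in $t$.

Next, $G_{\theta_0}$ is the identity, and $\nabla_\theta G_\theta=h$ at $\theta_0$. By (A1), $\sqrt n(G_\theta(y)-y)$ converges uniformly to $z^\top h(y)$ and has bounded derivative in $y$. This proves part 2. Under (A3)(c), the same argument works on a neighborhood of $[0,1]$.

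For part 1, take $c_0>\max_jw(p_j)$. For each $j$, use the inequalities $(i,+)$ and $(i',-)$ with $i=\lceil np_j+c_0\sqrt n\rceil$ and $i'=\lfloor np_j-c_0\sqrt n\rfloor$. For large $n$ we have $u_{i'}\le p_j\le\ell_i$, so these inequalities imply
$$X_{(i')}\le Q_\theta(p_j)\le X_{(i)}.$$
Thus $Q_\theta(p_j)-Q_{\theta_0}(p_j)=O(n^{-1/2})$. By (A2), $\theta\to\theta_0$ uniformly over the solutions, and the full-rank Jacobian gives $z=O(1)$. The constraints at $p_1,\dots,p_r$ also bound $\mathcal P$. ∎

**Lemma A.4.** *Assume (A1)–(A3). There is $\delta>0$ with the following property for large $n$ and $\|z\|\le M$. Each inequality with $i/n\notin[\delta,1-\delta]$ either holds strictly, or has strictly larger slack than some inequality of the same sign with level in $[\delta,1-\delta]$. The same is true of the constraints defining $\mathcal P$.*

*Proof.* In cases (a) and (b), we may take $\beta\le1$. Write $U=U_{(i)}$ and $t=i/n$. The path
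$$x\mapsto Q_{\theta_0+xz/\sqrt n}\big(U+x(y-U)\big),\qquad 0\le x\le1,$$
has derivative $q\cdot(z^\top h/\sqrt n+y-U)$, with $q$ and $h$ evaluated along the path. Hence $\sigma(X_{(i)}-Q_\theta(y))>0$ whenever
$$\sigma\sqrt n\,(U-y)>C_0M\max_{s\text{ between }U\text{ and }y}(s(1-s))^\beta.\tag{A.2}$$

*Case (a).* Take $y=b_i^\sigma$. For small $\delta$ and large $n$, the left side of (A.2) is $w+\sigma B_n(t)\ge w/2$. The right side is at most $C_0M(2\delta)^\beta<w/2$. The limit constraints hold strictly because $B$ and $h$ vanish at both endpoints.

*Case (b).* Put $\bar U=U(1-U)$, $\Delta=3C_0Mn^{-1/2}\bar U^\beta$ and $y=U-\sigma\Delta$. The constants below do not depend on $i$, $n$ or $\delta$.

The coupling gives $n\bar U\ge1/C$, so $\Delta/\bar U\le Cn^{1/2-\beta}\to0$. Therefore $s(1-s)\in[\bar U/2,2\bar U]$ for $s$ between $U$ and $y$, and (A.2) holds. It remains to show that $y\in[\ell_i,u_i]$.

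Since $T_{n,\nu'}$ is bounded,
$$nK(t,U)\le\Gamma_{\nu'}(t,U)+C\le C\log(1/\bar U).$$
We also have $|t-U|\le\sqrt{2\bar UK(t,U)}+K(t,U)$ (Dümbgen and Wellner, 2014, (K.5)). It follows that $|t-U|+\Delta\le C\sqrt{\bar U/n}\,\log(1/\bar U)$. As $\partial_sK(t,s)=(s-t)/(s(1-s))$,
$$nK(t,y)-nK(t,U)\le\frac{2n\Delta(|t-U|+\Delta)}{\bar U}\le C\bar U^{\beta-1/2}\log(1/\bar U)\le C.$$
Changing $s(1-s)$ by a factor of at most two changes $\Gamma_{\nu'}(s)$ by a bounded amount. So $\Gamma_{\nu'}(t,y)\ge\Gamma_{\nu'}(t,U)-C$. For large $n$, both $t$ and $y$ lie within $2\delta$ of the same endpoint. Combining these estimates gives
$$nK(t,y)-\Gamma_\nu(t,y)\le C-(\nu-\nu')\log(1+L(2\delta)^2).$$
This is negative for small $\delta$, so $y\in[\ell_i,u_i]$.

For the limit, $T_{\nu'}<\infty$ gives $w^2-B^2\ge2t(1-t)$ near the endpoints. There $w-|B|\ge t(1-t)/w>M\|h\|$, because $\beta>1/2$.

*Case (c).* Let $H$ be the Lipschitz constant on $[0,1]$ from Lemma A.3. By the law of the iterated logarithm, some $s_0\in(0,1/2)$ has $\sigma B(s_0)<-2Hs_0$. Take grid points $s_n\to s_0$. For small $\delta<s_0$, large $n$ and $t\le\delta$,
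$$D_n^\sigma(t,z)-D_n^\sigma(s_n,z)\ge\sigma B_n(t)-\sigma B_n(s_n)-Hs_n>0.$$
The other endpoint and the limit are treated identically. ∎

**Proof of Theorem 2.1.**

*Step 1: reduction to cone points.* Let $\|z\|\le M$, and minimize $D_n^\sigma(\cdot,z)$ over the grid points in $[\delta/2,1-\delta/2]$. By Lemma A.4, $z$ is feasible exactly when the minima for both signs are nonnegative. If a minimum is at most zero, every minimizer lies in $[\delta,1-\delta]$. At a feasible $z$, every equality occurs at such a minimizer.

By Lemma A.3, such a minimizer satisfies the cone inequality for $\sigma B_n$ within distance $\delta/2$, with a fixed slope. At larger distances it does so with slope $4\|B_n\|_\infty/\delta$. Choose $A$ large, and set
$$\mathcal Z_n=\{(t,\sigma):t\in Z_A(\sigma B_n)\},\qquad\mathcal Z=\{(t,\sigma):t\in Z_A(\sigma B)\}.$$
We have shown the following for large $n$ and $\|z\|\le M$.

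**(R)** The point $z$ is feasible if and only if it satisfies the inequalities in $\mathcal Z_n$. If it is feasible, all other inequalities hold strictly.

The same argument gives (R) for $\mathcal P$ and the finite set $\mathcal Z$.

*Step 2: the limit.* Suppose $\mathcal P\neq\emptyset$. It is the intersection of the closed ball with the half-spaces in $\mathcal Z$, and it lies in the open ball. By convexity, it equals the intersection of the half-spaces alone.

By Lemma A.2(2), near any point of $\mathcal P$ the slacks that vanish at that point can be varied independently. So there is a point $z_*$ at which all slacks in $\mathcal Z$ are positive. Likewise, for each $e\in\mathcal A$, there is a point $z_e$ in the open ball that violates $e$ and strictly satisfies the rest of $\mathcal Z$. Thus $\mathcal P$ has nonempty interior and each contact defines its own facet. Linear independence also makes $\mathcal P$ simple. This proves part 1.

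*Step 3: matching the inequalities.* Limit points of feasible $z$ lie in $\mathcal P$, by Lemma A.3. If $\mathcal P$ is empty, the confidence set is therefore empty for large $n$. Assume now that $\mathcal P\neq\emptyset$.

Limit points of $\mathcal Z_n$ lie in $\mathcal Z$, and the gaps within each sign are bounded below. For large $n$, the nearest-point map from $\mathcal Z_n$ to $\mathcal Z$ (preserving signs) is thus injective. Write $e_n$ for the preimage of $e$ when there is one. The slack of $e_n$ converges to that of $e$, uniformly on the ball. By (R), each interior point of $\mathcal P$ is eventually feasible. This gives Hausdorff convergence of the confidence sets.

If $e\in\mathcal Z\setminus\mathcal A$, its slack is bounded away from zero on $\mathcal P$. So $e_n$ is eventually inactive.

If $e\in\mathcal A$, then $z_e$ is eventually infeasible. By (R) it violates a member of $\mathcal Z_n$, which can only be $e_n$. Hence $e_n$ exists. On the segment from $z_*$ to $z_e$, all other members of $\mathcal Z_n$ hold strictly. Let $z'$ be the last point of the segment at which $e_n$ holds. By (R), $z'$ is feasible and $e_n$ is its only equality. Points just beyond $z'$ therefore violate $e_n$ and no other inequality. So $e_n$ is active, and deleting it enlarges the set.

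Thus $\mathcal A_n=\{e_n:e\in\mathcal A\}$ for large $n$, which proves part 2.

*Step 4: parts 3 and 4.* Consider points $z_n$ that satisfy the anchors and the active inequalities. They lie in the ball. Their limit points satisfy every facet inequality, so they lie in $\mathcal P$. Hence $z_n$ eventually satisfies the remaining members of $\mathcal Z_n$, and is feasible by (R). This completes part 3.

Finally, under the coupling, $\mathcal A_n\subset\mathcal Z_n$ for a finite random $A$ and all large $n$. For each fixed $A_0$, Lemma A.1 gives
$$\limsup_n\mathbb P(\mathcal A_n\cap I_n\ne\emptyset)\le\mathbb P(A>A_0)+\limsup_nC_{A_0}|I_n|/n.$$
Letting $A_0\to\infty$ proves part 4. ∎

### A.3 The Lambda families

**Proof of Proposition 3.1.** Condition (A1) is clear. We have $\partial_\lambda Q=\int_{1-t}^ts^{\lambda-1}\log s\,ds$, which is negative for $t>1/2$. So (A2) holds with one level.

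For $t\le1/2$, we have $|\partial_\lambda Q|\le\max(1,t^\lambda)\log^2(1/t)$ and $q_\lambda\ge t^{\lambda-1}$. Hence
$$|h_\lambda(t)|\le t^{\min(1,1-\lambda)}\log^2(1/t),\tag{A.3}$$
and symmetrically near $1$. For absolute values, the corresponding function is $2h_\lambda((1+t)/2)$, which is $O(t)$ near zero. This gives (A3) in the stated ranges, and part 1 follows from Theorem 2.1.

If $\lambda_0>1/2$, then $|h(t)|\asymp(1-t)^{\max(1-\lambda_0,0)}$ as $t\to1$. For the DW band it follows that $(w+|B|)/|h|\to0$, so $\mathcal P\subset\{0\}$. Suppose active levels in $[\delta,1-\delta]$ occurred for infinitely many $n$ under the coupling. Lemma A.3 would then produce a contact at $z=0$, contradicting Lemma A.2(3). ∎

**Proof of Proposition 3.2.** Condition (A1) is clear. The computation behind (A.3) gives $\|h_\theta(t)\|\le Ct^{\min(1,1-\lambda_3)}\log^2(1/t)$ for $t\le1/2$, locally uniformly in $\theta$. The symmetric bound holds with $\lambda_4$. This proves (A3).

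If the coordinates of $\nabla_\theta Q$ at $\theta_0$ satisfy a linear relation, differentiating it in $t$ gives
$$a\{t^{\lambda_3-1}+(1-t)^{\lambda_4-1}\}+b\,t^{\lambda_3-1}\log t+c\,(1-t)^{\lambda_4-1}\log(1-t)=0.$$
Letting $t\to0$ and $t\to1$ gives $b=c=0$, and then $a=0$. So the relation is trivial. Hence the quantiles at four suitable levels have a nonsingular Jacobian, and they determine $\theta$ in a neighborhood of $\theta_0$.

For the global part of (A2), put $\mu=\min(\lambda_3,\lambda_4)$. Comparing $q_\theta$ on $[3/8,5/8]$ with its values on $[1/8,1/4]$ and $[3/4,7/8]$ gives
$$\frac{Q_\theta(7/8)-Q_\theta(1/8)}{Q_\theta(5/8)-Q_\theta(3/8)}\ge\frac14\Big(\frac65\Big)^{|\mu-1|}.$$
Extend the family continuously by allowing one of $\lambda_3,\lambda_4$ to equal $+\infty$, in which case its term vanishes. Consider the extended parameters whose four displayed quantiles lie within a small fixed distance of the true ones. On this set $\mu$ is bounded, and then so are $\log\lambda_2$ and $\lambda_1$. The set is therefore compact.

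No other point of this set has quantile function $Q_{\theta_0}$, because the rates at which $q_{\theta_0}$ diverges at $0$ and $1$ determine $\lambda_3$ and $\lambda_4$. By compactness, finitely many further levels separate $\theta_0$ from all points outside the neighborhood above. This proves (A2). The family has free location and scale parameters, so the last assertion follows from Theorem 2.2. ∎

### A.4 Counting facets

Write $B(t)=W(t)-tW(1)$ with $W$ a two-sided Brownian motion. For $c>0$, let $\mathcal V_c^\sigma$ be the set of $t\in\mathbb R$ for which some $b$ satisfies
$$\sigma(W(s)-W(t))>b(s-t)-c(s-t)^2\quad\text{for all }s\ne t.$$
These sets increase with $c$. After a change of $b$, each $t\in\mathcal V_c^\sigma\cap[0,1]$ satisfies
$$\sigma(B(s)-B(t))\ge b(s-t)-c(s-t)^2\tag{A.4}$$
for all $s\in[0,1]$.

**Lemma A.5.**

1. *For a compact interval $I$, we have $\mathbb E|\mathcal V_c^\sigma\cap I|=k_1c^{2/3}|I|$. If $a$ is continuous and positive on $I$, then as $R\to\infty$,*
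$$R^{-2/3}\,\#\{t\in I:t\in\mathcal V^\sigma_{Ra(t)}\}\xrightarrow{P}k_1\int_Ia^{2/3}.$$
2. *If (A.4) holds on $[t-\eta,t+\eta]\subset[0,1]$, then $t\in\mathcal V^\sigma_{c+3Y}$, where $Y=\sup_{|s-t|\ge\eta}|W(s)-W(t)|/(s-t)^2$.*
3. *If (A.4) holds on $[0,1]$, then $b=o(\sqrt c)$ as $c\to\infty$, uniformly for $t$ in compact subsets of $(0,1)$.*

*Proof.* Let $V(x)$ be the largest minimizer of $W(s)+(s-x)^2$. By Groeneboom (2011, Section 1 and Theorem 1.3), $V$ is a nondecreasing pure jump process and $V(x)-x$ is stationary. Moreover, its number of jumps in $[0,x]$, divided by $x$, tends to $k_1$ in probability.

The range of $V$ is $\mathcal V_1^+$, and $V(x)=x+O_P(1)$. So $|\mathcal V_1^+\cap[0,x]|/x\to k_1$ in probability. The set $\mathcal V_1^+$ is stationary, and the ergodic theorem identifies its intensity as $k_1$. By Brownian scaling, $\mathcal V_c^\sigma$ has the law of $c^{-2/3}\mathcal V_1^+$. This proves part 1 for constant $a$. Monotonicity in $c$ and Riemann sums give the general case.

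For part 2, rewrite (A.4) in terms of $W$, with slope $b'$. Taking $s=t\pm\eta$ gives $|b'|\le(c+Y)\eta$. For $|s-t|\ge\eta$, it follows that
$$\sigma(W(s)-W(t))-b'(s-t)\ge-(c+2Y)(s-t)^2.$$
Since $Y>0$, the strict inequality with $c+3Y$ holds for all $s\neq t$.

For part 3, take $s=t\pm\varepsilon/\sqrt c$. Uniform continuity of $B$ gives $|b|\le(\varepsilon+o(1))\sqrt c$ for every $\varepsilon>0$. ∎

**Proof of Theorem 2.2.**

*Localization.* The constraints at $p_1,\dots,p_r$ show that, almost surely for large $\kappa$, both $\mathcal P/\sqrt\kappa$ and $\mathcal K$ lie in an open ball of nonrandom radius $M$. All limit points of $\mathcal P/\sqrt\kappa$ lie in $\mathcal K$. Also, $w/\sqrt\kappa\to v$ in $C^2$ on compact subsets of $(0,1)$.

For large $\kappa$, we have $w-|B|\ge\sqrt\kappa/2$ for DKW. For DW, $w^2-B^2\ge\kappa t(1-t)$ once $\kappa\ge2T_\nu$. If also $\kappa\ge1$, this gives
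$$w-|B|\ge\sqrt{\frac{\kappa\,t(1-t)}{8(1+\Gamma_\nu(t))}}.$$
By (A3), there is therefore a nonrandom $\delta$ such that all constraints outside $J=[\delta,1-\delta]$ hold strictly for $\|z\|\le M\sqrt\kappa$. Since $h/v\to0$ at the endpoints, we may also assume $\gamma=0$ outside $J$. Compactness of $\mathcal K$ makes $\gamma$ bounded and upper semicontinuous. In particular, $\rho$ is integrable.

*Upper bound.* Let $\tilde\gamma>\gamma$ be continuous on $J$. We claim that, for some $\eta>0$ and all large $\kappa$, a contact $(t,\sigma)$ attained at $z$ satisfies
$$(w-\sigma z^\top h)''\le\sqrt\kappa\,\tilde\gamma(t)\quad\text{on }[t-\eta,t+\eta].$$
Otherwise, take counterexamples with $\eta\to0$ and $\kappa\to\infty$. A subsequence of $(\sigma z/\sqrt\kappa,t)$ converges to a pair $(\zeta,t_0)$ with $\zeta\in\mathcal K$, $\zeta^\top h(t_0)=v(t_0)$ and $(v-\zeta^\top h)''(t_0)>\gamma(t_0)$. This contradicts the definition of $\gamma$.

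The slack is nonnegative and vanishes at $t$. So Taylor's theorem gives (A.4) on $[t-\eta,t+\eta]$ with $c=\sqrt\kappa\,\tilde\gamma(t)/2$. Apply parts 2 and 1 of Lemma A.5 to both signs:
$$N(I)/\kappa^{1/3}\le2k_1\int_{I\cap J}(\tilde\gamma/2)^{2/3}+o_P(1).$$
Now let $\tilde\gamma$ decrease to $\gamma$.

*Lower bound.* Fix $t_0\in E$ and $0<\gamma_0<\gamma(t_0)$. Take a convex combination of a maximizer in the definition of $\gamma(t_0)$ and a vector from the definition of $E$, with small positive weight on the latter. This gives $\zeta_0\in\mathcal K$ that touches only at $t_0$ and has $(v-\zeta_0^\top h)''>\gamma_0$ on a compact interval $J_0$ around $t_0$.

Let $c=\sqrt\kappa\,\gamma_0/2$, and let $t\in\mathcal V_c^\sigma$ be near $t_0$, with slope $b$ in (A.4). We seek $\zeta$ such that $f=w-\sqrt\kappa\,\zeta^\top h$ satisfies
$$f(t)=-\sigma B(t),\qquad f'(t)=-b.$$
Divide these two linear equations by $\sqrt\kappa$. As $\kappa\to\infty$ and $t\to t_0$, they converge to a system of rank two solved by $\zeta_0$, by Lemma A.5(3). So there is a solution $\zeta$ as close to $\zeta_0$ as we wish, provided $t$ lies in a small nonrandom neighborhood of $t_0$ and $\kappa$ is large.

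Put $z=\sigma\sqrt\kappa\,\zeta$. Then $f''\ge2c$ on $J_0$, so $D^\sigma(\cdot,z)=\sigma B+f\ge0$ on $J_0$, with equality at $t$. All other constraints in $J$ hold strictly by uniform convergence, and those outside $J$ hold by localization. Thus $(t,\sigma)$ is a contact. The same perturbation with $B=0$ and $w=\sqrt\kappa\,v$ shows that $E$ is open.

Given $\varepsilon'>0$, upper semicontinuity lets us choose $\gamma_0$ and the neighborhood so that $\gamma\le\gamma_0+\varepsilon'$ on it. Cover a compact subset of $I\cap E$ by finitely many such neighborhoods, and split their union within $I$ into disjoint intervals. Applying Lemma A.5(1) to each interval, then letting $\varepsilon'\to0$ and exhausting $I\cap E$, gives the lower bound.

*Location and scale.* In this case the coordinates of $h$ span $1/q_{\theta_0}$ and $Q_{\theta_0}/q_{\theta_0}$. Their ratio has positive derivative. So the curve $x=h/v$ has $x(t),x'(t)$ linearly independent, and $x(s)\ne\pm x(t)$ for $s\ne t$.

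Since $x\to0$ at the endpoints, $\|x\|$ attains its maximum at some $t_0$. The vector $\zeta=x(t_0)/\|x(t_0)\|^2$ lies in $\mathcal K$ and touches only at $t_0$. The inequality $(\|x\|^2)''(t_0)\le0$ gives
$$-\zeta^\top x''(t_0)\ge\|x'(t_0)\|^2/\|x(t_0)\|^2>0.$$
Hence $t_0\in E$. As $E$ is open and $\gamma>0$ on $E$, we conclude that $\int_E\rho>0$. ∎

**Proof of Theorem 3.3.** Let $\omega=1/Q_0'$, and let $\Pi_m$ be the polynomials of degree at most $m$. All norms in this proof are sup norms on $[0,1]$. We identify $\mathcal P$ with
$$\{g\in\omega\Pi_m:\|g-B\|\le w\}.$$
Put $R=wm^2$. Since $w\ge\sqrt{(\log2)/2}$, we have $R\to\infty$. Also $2(R/2)^{2/3}=m^{4/3}\kappa^{1/3}$. It therefore suffices to show that the number of contacts of each sign in $I$ is
$$k_1R^{2/3}\int_I(2t(1-t))^{-2/3}dt+o_P(R^{2/3}).$$

We use the inequalities of Bernstein and Markov (Borwein and Erdélyi, 1995, Chapter 5). For $p\in\Pi_m$ they give
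$$|p'(t)|\le\min\Big\{\frac m{\sqrt{t(1-t)}},\,2m^2\Big\}\|p\|,\qquad\big|t(1-t)p''(t)+(\tfrac12-t)p'(t)\big|\le m^2\|p\|.\tag{A.5}$$
The second bound is Bernstein's inequality applied twice to the trigonometric polynomial $p((1-\cos\tau)/2)$. Fix $\delta,\varepsilon\in(0,1/4)$.

*Step 1: upper bound on $[\delta,1-\delta]$.* By the Weierstrass theorem, choose $g_0\in\bigcup_k\omega\Pi_k$, not depending on $m$, with $\|B-g_0\|\le\varepsilon w$. Choose also a polynomial $\tilde\omega$ with $(1+\varepsilon)^{-1}\le\omega/\tilde\omega\le1+\varepsilon$.

For $g\in\mathcal P$, we can write $g-g_0=(\omega/\tilde\omega)p$, where $\deg p\le m+O(1)$ and $\|p\|\le(1+\varepsilon)^2w$. By (A.5),
$$|g''(t)|\le\big((1+\varepsilon)^3+o(1)\big)\frac R{t(1-t)}$$
uniformly over $g\in\mathcal P$ and $t\in[\delta/2,1-\delta/2]$. Use Taylor's theorem on a small fixed window and then Lemma A.5(2). For large $m$, every contact in $[\delta,1-\delta]$ satisfies $t\in\mathcal V_c^\sigma$ with $c=(1+\varepsilon)^5R/(2t(1-t))$. Lemma A.5(1) gives the upper bound, up to a factor that tends to one as $\varepsilon\to0$.

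*Step 2: lower bound on $[\delta,1-\delta]$.* Define real functions $\psi$ and $\chi$ by
$$\psi(y)+\mathrm i\chi(y)=e^{\mathrm i(1-\varepsilon)y}\Big(\frac{\sin(\varepsilon y/2)}{\varepsilon y/2}\Big)^2.$$
Then $\psi(0)=1$, $\psi'(0)=\chi(0)=0$, $\chi'(0)=1-\varepsilon$ and $\psi''(0)=-(1-\varepsilon)^2-\varepsilon^2/6$. Choose $y_0>0$ and $\eta\in(0,1)$ such that
$$\psi\ge\tfrac12\ \text{ and }\ \psi''\le-(1-\varepsilon)^2-\eta\ \text{ for }|y|\le y_0,\qquad|\psi|\le1-\eta\ \text{ for }|y|\ge y_0.$$

We first reproduce these functions inside the model. Put $s=(1-\cos\tau)/2$ with $\tau\in[0,\pi]$, and let $\tau_t$ correspond to $t\in[\delta,1-\delta]$. With $k=\lfloor\varepsilon m\rfloor$, set
$$\Psi(x)=e^{\mathrm i(m-k)x}\Big(\frac{\sin(kx/2)}{k\sin(x/2)}\Big)^2,\qquad\psi_m+\mathrm i\chi_m=\frac{\omega(s)}{\omega(t)}\{\Psi(\tau-\tau_t)+\Psi(-\tau-\tau_t)\}.$$
The expression in braces is an even trigonometric polynomial of degree at most $m$. So $\psi_m,\chi_m\in\omega\Pi_m$.

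Use the variable $y=m(s-t)/\sqrt{t(1-t)}$. Then $(\psi_m,\chi_m)\to(\psi,\chi)$ in $C^2$ on bounded sets and uniformly over $s\in[0,1]$, in both cases uniformly in $t$. Indeed, $m(\tau-\tau_t)\to y$ and $\omega(s)/\omega(t)\to1$ in $C^2$ on bounded sets. The first term in braces is $O(y^{-2})$ for large $|y|$. The second is $O(m^{-2})$, because $\tau+\tau_t$ stays away from $2\pi\mathbb Z$, and so are its first two $y$-derivatives on bounded sets.

Now suppose $t\in\mathcal V_c^\sigma$ with $c=(1-\varepsilon)^2R/(2t(1-t))$, and let $b$ be the slope in (A.4). Lemma A.5(3) gives $b=o(mw)$. Choose $g_0$ as in Step 1, but with $\|\sigma B-g_0\|\le\eta w/3$. Define
$$g=g_0+w(a_1\psi_m+a_2\chi_m)$$
by the conditions $g(t)=\sigma B(t)+w$ and $g'(t)=b$. These give $|a_1-1|\le\eta/3+o(1)$ and $a_2=o(1)$.

For large $m$ and $|y|\le y_0$, we have $g''\le-2c$ and $g>\sigma B-w$. With (A.4), the first inequality gives $g\le\sigma B+w$ on this range. For $|y|\ge y_0$,
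$$|g-\sigma B|\le w\{\eta/3+(1+\eta/3)(1-\eta)+o(1)\}<w.$$
Hence $\sigma g\in\mathcal P$, and $(t,\sigma)$ is a contact. Lemma A.5(1) gives the lower bound, again up to a factor that tends to one as $\varepsilon\to0$.

*Step 3: the endpoints.* By symmetry, consider levels in $(0,\delta]$. We may work on the event $\|B\|\le M$, whose probability is close to one for large $M$. On this event, (A.5) gives
$$|g'|\le CR,\qquad |g''(t)|\le\frac{CR}{t(1-t)}\qquad(g\in\mathcal P),$$
where $C$ depends only on $M$ and $Q_0$.

A contact of sign $\sigma$ at a level $t\le2R^{-3}$ would force
$$\min_{s\le R^{-5/2}}\sigma B(s)\ge-\max_{s\le2R^{-3}}|B(s)|-CR^{-3/2}.$$
The right side is $O_P(R^{-3/2})$. The left side, multiplied by $R^{5/4}$, converges in law to minus the absolute value of a standard normal variable. So the probability of such a contact tends to zero.

Cover the remaining levels by $O(\log R)$ blocks $[x,2x]$, where $x=2^{-j}\delta\ge R^{-3}$ and $j\ge1$. Let
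$$Y_x=\sup\{|W(s)-W(t)|/(s-t)^2:\ t\in[x,2x],\ |s-t|\ge x/2\}.$$
By Lemma A.5(2), the contacts in the block lie in $\mathcal V^\sigma_{CR/x+3Y_x}$. The variable $x^{3/2}Y_x$ has the law of $Y_1$, which is integrable. By Markov's inequality and a union bound, $Y_x\le x^{-3/2}\log^2R$ for all blocks, with probability tending to one.

On these events, the number of contacts in $(0,\delta]$ is bounded by a random variable whose mean, by Lemma A.5(1), is at most
$$2k_1\sum_xx\Big(\frac{CR}x+\frac{3\log^2R}{x^{3/2}}\Big)^{2/3}\le C\delta^{1/3}R^{2/3}+C\log^{7/3}R.$$
Divide by $R^{2/3}$, let $m\to\infty$, and then let $\delta\to0$. Together with Steps 1 and 2, this proves the theorem. ∎
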